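# Identifiability at Any Horizon: Polynomial-Size Characterizations for Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse reinforcement learning (IRL) infers a reward from behavior, and identifiability describes how much ambiguity remains. For an entropy-regularized Markov decision process (MDP) with horizon $T$, the known general tests of weak and almost-strong identifiability take time exponential in $T$. We give characterizations by matrices whose dimensions are bounded independently of $T$. They decide weak, almost-strong and strong identifiability in deterministic time polynomial in the size of the model and in $\log T$. For $n$ states and a rational discount factor below one, all three answers are periodic in $T$ from $(n+2)^2$ on, and this threshold cannot be lowered to $(n-1)^2$. We also determine the complexity of choosing an identifiable horizon and extend the tests to featurized rewards.

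**Keywords:** inverse reinforcement learning, identifiability, finite horizon, computational complexity

## 1. Introduction

Inverse reinforcement learning asks which reward explains the decisions of an agent (Ng and Russell, 2000). Many rewards usually do. This matters little for imitation, but it is an obstacle when the reward is used to interpret the agent or to predict its behavior elsewhere. Kim et al. (2021) therefore distinguished weak identifiability, where behavior determines the returns of trajectories up to a constant for each initial state, from strong identifiability, where it determines the reward itself up to a constant. Shehab et al. (2024) added the intermediate notion of almost-strong identifiability and characterized all three for stochastic finite-horizon models.

Those characterizations grow with the horizon. With $n$ states and $m$ actions, the strong test uses a matrix with up to $Tmn$ rows. The other two tests examine every trajectory, and there are at least $m^T$ of them. Each test also concerns a single horizon, so a negative answer does not say whether a longer task would help.

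We make three contributions. First, we characterize the three equivalence classes by systems of size polynomial in $n$ and $m$, without assumptions on the transition graph. This reduces the dependence on the horizon from $\exp(\Omega(T))$ to $\mathrm{poly}(\log T)$ for two of the tests, and from $\mathrm{poly}(T)$ to $\mathrm{poly}(\log T)$ for the third. These bounds count bit operations, so they do not follow from repeated squaring: $\gamma^T$ alone can have $\Omega(T)$ bits. Second, we describe the set of identifiable horizons, with a periodicity threshold that is optimal up to $O(n)$. Third, we determine which conclusions survive when rewards are restricted by features.

## 2. Preliminaries

### 2.1. Notation

We write $\ker$ and $\operatorname{ran}$ for null space and column span, $\mathbf 1$ for the all-ones vector, $e_s$ for a coordinate vector, and $\oplus$ for a direct sum. An affine combination is a linear combination whose coefficients sum to one. Throughout, $N=n^2+n$. In statements about running time, all numerical data are rational and written in binary.

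### 2.2. Markov Decision Processes

An MDP model has a set $\mathcal S$ of $n$ states, a set $\mathcal A$ of $m$ actions, a kernel $P(s'|s,a)$, an initial distribution $\mu_0$, a discount factor $\gamma\in(0,1]$, and a reward space $R\subseteq\mathbb R^{mn}$. We let the horizon $T\ge1$ vary. Given $r\in R$ and a fixed $\lambda>0$, the agent maximizes

$$\mathbb E\sum_{t=0}^{T-1}\gamma^t\big(r(s_t,a_t)-\lambda\log\pi_t(a_t|s_t)\big)$$

over time-varying policies. The return of a trajectory is $\sum_{t<T}\gamma^tr(s_t,a_t)$.

Let $P_{sa}$ be the row vector $P(\cdot|s,a)$, and let $\operatorname{supp}(s,a)$ be its support. The transition graph has an edge $s\to s'$ if $s'\in\operatorname{supp}(s,a)$ for some $a$. Let $\mathrm{Succ}^k(X)$ be the set of endpoints of walks of length $k$ from $X$, and put

$$\mathrm{Access}_t=\mathrm{Succ}^t(\operatorname{supp}\mu_0),\qquad \mathrm{Times}(s)=\{t\ge0: s\in\mathrm{Access}_t\}.$$

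We assume that every state is reachable, so that $\min\mathrm{Times}(s)<n$. This loses nothing, since rewards at unreachable states are free coordinates in each of the three spaces defined in Section 2.3.

The period of a strongly connected component containing a cycle is the greatest common divisor of its cycle lengths. Let $q$ be the least common multiple of these periods. Then $q$ divides $n!$. We use the following classical result on Boolean matrices.

**Lemma 1 (Rosenblatt, 1957; Schwarz, 1970)** *For every $X\subseteq\mathcal S$ and $k\ge(n-1)^2+1$, $\mathrm{Succ}^{k+q}(X)=\mathrm{Succ}^k(X)$.*

### 2.3. Reward Identifiability and Equivalence Classes

The following notions are those of Kim et al. (2021) and Shehab et al. (2024).

**Definition 2** *At horizon $T$, two rewards are*

- *policy equivalent ($\pi$) if their optimal policies agree at all $(t,s)$ with $t<T$ and $s\in\mathrm{Access}_t$;*
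- *weak trajectory equivalent ($\tau$) if the difference of their returns along a feasible trajectory depends only on its initial state;*
- *strong trajectory equivalent ($\omega$) if that difference is the same for all feasible trajectories;*
- *state-action equivalent if they differ by a constant.*

**Definition 3** *A model is weakly, almost-strongly or strongly identifiable at horizon $T$ if policy equivalence on $R$ coincides with weak trajectory, strong trajectory or state-action equivalence, respectively.*

For $\bullet\in\{\pi,\tau,\omega\}$, two rewards are equivalent exactly when their difference lies in a subspace $\mathcal K^\bullet_T\subseteq\mathbb R^{mn}$, and

$$\operatorname{ran}\mathbf 1\subseteq\mathcal K_T^\omega\subseteq\mathcal K_T^\tau\subseteq\mathcal K_T^\pi$$

(Shehab et al., 2024, Section 3). Put $d^\bullet(T)=\dim\mathcal K_T^\bullet$. For $R=\mathbb R^{mn}$, weak, almost-strong and strong identifiability say that $d^\pi(T)$ equals $d^\tau(T)$, $d^\omega(T)$ and $1$, respectively.

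## 3. Polynomial-Size Characterizations of Identifiability

In this section $R=\mathbb R^{mn}$. Our main result is the following.

**Theorem 4**

*i. For every model, $d^\pi(T)$, $d^\tau(T)$ and $d^\omega(T)$ can be computed in deterministic time polynomial in the bit length of the model and in $\log T$. All three notions of identifiability can be decided within the same bound.*

*ii. If $\gamma<1$ is rational, then for arbitrary real transition probabilities,*

$$d^\bullet(T+q)=d^\bullet(T)\qquad\text{for all }T\ge(n+2)^2\text{ and }\bullet\in\{\pi,\tau,\omega\}.$$

*iii. In part ii, $(n+2)^2$ cannot be replaced by $(n-1)^2$ for any $n\ge2$. Part ii also fails if $\gamma$ is allowed to be irrational or equal to one.*

**Proof** See Appendix A.6 for parts i and ii, and Section 5 for part iii. ■

For example, under the hypothesis of part ii, if all components are aperiodic, one test at $T=(n+2)^2$ settles every longer horizon.

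### 3.1. Local Equations

Policy and trajectory equivalence can be treated together. Define the sets of row vectors

$$\mathcal D^\pi(s,a)=\{P_{sa}\},\qquad \mathcal D^\tau(s,a)=\{e_{s'}^\top:s'\in\operatorname{supp}(s,a)\}.$$

Fix an action $a_1$ and a map $\sigma:\mathcal S\to\mathcal S$ with $\sigma(s)\in\operatorname{supp}(s,a_1)$. Let $L$ be the matrix whose row $L_s$ is $P_{sa_1}$ in the case $\pi$, and $e_{\sigma(s)}^\top$ in the cases $\tau$ and $\omega$. Set

$$B=\gamma L,\qquad G_k=\sum_{j=0}^{k-1}B^j,\qquad x=r(\cdot,a_1).$$

**Lemma 5** *For $\bullet\in\{\pi,\tau\}$, a reward $r$ lies in $\mathcal K_T^\bullet$ if and only if there are $\nu_0,\dots,\nu_T\in\mathbb R^n$ with $\nu_T=0$ and*

$$r(s,a)+\gamma p\,\nu_{t+1}=\nu_t(s)\tag{1}$$

*for all $t<T$, $s\in\mathrm{Access}_t$, $a\in\mathcal A$ and $p\in\mathcal D^\bullet(s,a)$. Necessarily $\nu_t=G_{T-t}x$ on $\mathrm{Access}_t$, and the condition is equivalent to*

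$$r(s,a)=x(s)+\gamma(L_s-p)G_{T-1-t}\,x\tag{2}$$

*for the same indices. Moreover, $r\in\mathcal K^\omega_T$ if and only if $r\in\mathcal K_T^\tau$ and $G_Tx$ is constant on $\mathrm{Access}_0$.*

**Proof** See Appendix A.1. ■

This elementary description already gives tests polynomial in $T$. The next result discards all but two windows of time.

**Proposition 6** *If $T\ge N+n$, the equations (2) with $t<N$ or $t\ge T-n$ imply all the others.*

**Proof** See Appendix A.2. ■

The first window still contains numbers with $\Omega(T)$ bits. We remove them by different methods for policies and for trajectories.

### 3.2. Policy-Preserving Equivalence

In the case $\pi$, consider the Fitting decomposition $\mathbb R^n=U\oplus V$, where $U=\operatorname{ran}B^n$ and $V=\ker B^n$. The restriction of $B$ to $U$ has an inverse $C$. Define

$$X_T=\{r(\cdot,a_1):r\in\mathcal K^\pi_T\},\qquad Y=X_N\cap U,$$

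$$Z_T=\{y\in V:(L_s-P_{sa})L^ky=0\ \text{ for }0\le k<n,\ s\in\mathrm{Access}_{T-1-k},\ a\in\mathcal A\}.$$

**Theorem 7** *Let $\gamma\in(0,1]$ and $T\ge N+n$. The map $r\mapsto r(\cdot,a_1)$ is an isomorphism from $\mathcal K_T^\pi$ onto*

$$X_T=C^{T-N}Y\oplus(I-B)Z_T.$$

*Consequently $d^\pi(T)=\dim Y+\dim Z_T$ and $d^\pi(T+q)=d^\pi(T)$.*

**Proof** See Appendix A.3. ■

The equivalence class itself need not be periodic. However, the large power of $B$ enters only as an invertible map on one summand, so it does not affect the dimension.

### 3.3. Weak and Strong Trajectory Equivalence

Assume $\gamma<1$ and $T\ge N+n$. Call $s$ *persistent* if $\mathrm{Times}(s)$ is infinite, or equivalently if $s$ is reachable from a cycle. Every state accessible at a time $t\ge n$ is persistent.

Fix an ordering of the states. For $t\le n$ and $s\in\mathrm{Access}_t$, let $\mathrm{end}(t,s)$ be the first state of $\mathrm{Succ}^{T-n}(\sigma^{n-t}s)$. For an unknown $\phi\in\mathbb R^n$ and a parameter $z$, put

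$$w_t(s)=\phi(s)-z\gamma^{n-t}\phi(\mathrm{end}(t,s)).$$

Consider the following linear conditions on $\phi$.

- **(a)** For every persistent $s$ and every $a$, $\phi$ is constant on $\operatorname{supp}(s,a)$.
- **(b)** For every $t\le n$ and persistent $s\in\mathrm{Access}_t$, $\phi$ is constant on $\mathrm{Succ}^{T-t}(s)$.
- **(c)** For every nonpersistent $s$ and every $a$, the value $w_t(s)-\gamma w_{t+1}(s')$ is the same for all $t\in\mathrm{Times}(s)$ and $s'\in\operatorname{supp}(s,a)$.
- **(d)** $w_0$ is constant on $\mathrm{Access}_0$.

Write each condition as the vanishing of differences between the quantities it equates. Let $M_T^\tau(z)$ be the coefficient matrix of (a)–(c), and $M_T^\omega(z)$ that of (a)–(d). Both have $n$ columns and $O(mn^3)$ rows, and are affine in $z$. They depend on $T$ only through the relation $\mathrm{Succ}^{T-n}$.

**Theorem 8** *At $z=\gamma^{T-n}$, the space $\ker M_T^\tau(z)$ is isomorphic to $\mathcal K_T^\tau$. The isomorphism sends $\phi$ to*

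$$r(s,a)=\begin{cases}\phi(s)-\gamma\phi(s'),&s\text{ persistent},\\ w_t(s)-\gamma w_{t+1}(s'),&\text{otherwise},\end{cases}\tag{3}$$

*where $s'\in\operatorname{supp}(s,a)$ and $t\in\mathrm{Times}(s)$ are arbitrary. It maps $\ker M_T^\omega(z)$ onto $\mathcal K_T^\omega$.*

**Proof** See Appendix A.4. ■

For rational discount factors, the actual value of $z$ can be ignored.

**Proposition 9** *If $\gamma<1$ is rational, $T\ge(n+2)^2$ and $\bullet\in\{\tau,\omega\}$, then*

$$\operatorname{rank}M_T^\bullet(\gamma^{T-n})=\max_{z\in\{0,\dots,n\}}\operatorname{rank}M_T^\bullet(z).$$

**Proof** See Appendix A.5. ■

Comparing dimensions gives the criteria that replace the enumeration of trajectories.

**Corollary 10** *Let $\gamma<1$ be rational and $T\ge(n+2)^2$. The model is weakly identifiable if and only if*

$$\dim Y+\dim Z_T+\max_{z\in\{0,\dots,n\}}\operatorname{rank}M^\tau_T(z)=n.$$

*It is almost-strongly identifiable if and only if the same holds with $M_T^\omega$, and strongly identifiable if and only if $\dim Y+\dim Z_T=1$.*

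### 3.4. Choosing an Identifiable Horizon

At a given horizon, all three tests take polynomial time. They behave differently when the horizon is ours to choose.

**Theorem 11** *Let $\gamma\in(0,1]$. If a model is strongly identifiable at horizon $T$, then $\mathrm{Access}_T=\mathcal S$ and the model is strongly identifiable at every larger horizon. It is strongly identifiable at some horizon if and only if it is so at horizon $n^2+2n$.*

**Proof** See Appendix A.7. ■

**Theorem 12** *For weak identifiability, and likewise for almost-strong identifiability:*

*i. deciding whether a model is identifiable at some $T\ge T_1$, with $T_1$ given in binary, is NP-complete;*

*ii. deciding whether it is identifiable at every $T\ge1$ is coNP-complete.*

*Hardness holds with two actions, one initial state, and any fixed rational $\gamma\in(0,1]$.*

**Proof** See Appendix A.8. ■

## 4. Feature-Based Identifiability

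Now let $R=\operatorname{ran}F$ for a rational feature matrix $F$. Identifiability is decided by comparing the dimensions of $\mathcal K_T^\bullet\cap R$ and $\operatorname{ran}\mathbf 1\cap R$.

**Theorem 13** *The dimensions of $\mathcal K_T^\tau\cap R$ and $\mathcal K_T^\omega\cap R$ can be computed in deterministic time polynomial in the bit length of the model, including $F$, and in $\log T$. The dimension of $\mathcal K_T^\pi\cap R$ can be computed within the same bound by a bounded-error randomized algorithm, and deterministically if every initial state lies on a cycle.*

**Proof** See Appendix A.9. ■

Features can detect the motion of the summand $C^{T-N}Y$ in Theorem 7. As a result, the set of identifiable horizons can be much more complicated.

**Proposition 14** *Let $u_j=e_1^\top W^j\beta$, with $W\in\mathbb Z^{k\times k}$ and $\beta\in\mathbb Z^k$, and fix a rational $\gamma\in(0,1]$. One can construct in polynomial time a model with at most $2k+4$ states, two actions and one feature such that, for every $T\ge2$, each of the three notions of identifiability holds if and only if $u_{T-1}\ne0$.*

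**Proof** See Appendix A.10. ■

Taking $u_j=j-J$, with $J$ arbitrarily large, shows that featurized models have no periodicity threshold depending only on $n$. More generally, finding a nonidentifiable horizon contains the Skolem problem, which asks whether a linear recurrence has a zero. Its decidability was announced only in December 2026 (e.g., Baccetti, 2026; Kravatskiy, 2026). We do not use those preprints.

## 5. Examples

The three examples below prove Theorem 4(iii).

### 5.1. A Quadratic Threshold Is Necessary

Take the graph of Wielandt (1950). Both actions lead from $i$ to $i+1$ for $i<n$, and the two actions at $n$ lead to $1$ and $2$. The initial state is $1$, and $\gamma<1$. The model is deterministic with one initial state, so the three spaces coincide by Lemma 5. Also $q=1$.

For large $T$, $\mathrm{Succ}^T(1)=\mathcal S$. Condition (b) then forces $\phi$ to be constant, so all three dimensions equal one.

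A nonempty closed walk at $1$ has length $in+j(n-1)$ with $i\ge1$ and $j\ge0$. Equality with $(n-1)^2$ would force $n-1$ to divide $i$, and then $in>(n-1)^2$. Thus $1\notin\mathrm{Access}_{(n-1)^2}$. By Theorem 11, all three dimensions exceed one at $T=(n-1)^2$.

### 5.2. Exceptional Horizons

The next two models consist of deterministic cycles, comparisons and one coin. A *comparison* $(u,v,j)$ is a new initial state whose two actions lead to the cycle states $u$ and $v$. It is preceded by a path of $j$ new states, the first of which is also initial, so it is accessible exactly at times $0$ and $j$. The *coin* is an initial state leading to two cycle states with equal probability. The two actions have the same effect at every state other than the choice state of a comparison.

Write $J_k(u)=\sum_{i<k}\gamma^ix(\sigma^iu)$. By (2), when $T$ exceeds every $j$, the only constraints on $x\in X_T$ are

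$$J_{T-1}(u)-J_{T-1-j}(u)=J_{T-1}(v)-J_{T-1-j}(v),\tag{4}$$

one for each comparison. By (1), weak identifiability holds exactly when these force $J_{T-1}$ to agree at the two outcomes of the coin. Both models have an absorbing state $\bot$, and we subtract a constant so that $x(\bot)=0$.

**Irrational discount.** Take the cycle $0\to1\to2\to0$, the comparisons $(0,\bot,1)$ and $(1,\bot,4)$, and a coin leading to $0$ and $1$. There are twelve states, and $q=3$. On the cycle write $x(i)=\phi_i-\gamma\phi_{i+1}$, so that $J_k(i)=\phi_i-\gamma^k\phi_{i+k}$.

For $T\ge8$ with $T\equiv2\pmod3$, the equations (4) read $\phi_0=\gamma\phi_1$ and $\phi_1=\gamma^4\phi_2$. Hence

$$J_{T-1}(0)-J_{T-1}(1)=\gamma^4(\gamma-1)\big[1-\gamma^{T-5}(1+\gamma+\gamma^2+\gamma^3)\big]\phi_2 .$$

For each such $T$, the bracket vanishes at some $\gamma\in(0,1)$. With that discount factor, the model is weakly identifiable at $T$ and at none of $T+3,T+6,\dots$. So for real $\gamma$ there is no threshold depending only on $n$.

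**No discount.** Let $\gamma=1$ and $k\ge1$. Take absorbing states $y_0,\dots,y_k$ and two-cycles $\{u_i,v_i\}$ for $1\le i\le k+1$. Use the comparisons

$$(u_i,\bot,1),\ (u_i,y_{i-1},3),\ (v_i,y_i,1)\quad(1\le i\le k),\qquad (u_{k+1},y_k,1),\ (u_{k+1},\bot,2),$$

and a coin leading to $y_0$ and $u_{k+1}$. For even $T\ge4$, the equations (4) say that $x(u_i)=0$ and $x(y_i)=x(v_i)=3x(y_{i-1})$ for $i\le k$, and that $x(u_{k+1})=-x(v_{k+1})=3^kx(y_0)$.

The outcomes of the coin have values $(T-1)x(y_0)$ and $3^kx(y_0)$. Among even horizons $T\ge4$, weak identifiability therefore holds only at $T=3^k+1$. The model has $O(k)$ states, so its threshold is exponential in $n$.

## 6. Related Works

The closest work is Shehab et al. (2024). We start from their description of policy equivalence (their Corollary 8), and Theorem 4 improves the tests given by their Corollaries 10, 12 and 15. Their incremental algorithm saves memory but still visits all trajectories. Their Appendix C gives a compact description of policy equivalence when every state is always accessible, an assumption Theorem 7 does not need. Kim et al. (2021) prove that deterministic models are weakly identifiable and give efficient graph tests for strong identifiability in that case. Cao et al. (2021) characterize strong identifiability of stochastic models through access and rank conditions. The necessity of full access in Theorem 11 is a version of results in those two papers.

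Rolland et al. (2022) give rank conditions for several experts in the infinite-horizon setting. Schlaginhaufen and Kamgarpour (2026) extend the description of finite-horizon policy equivalence to Borel spaces and identify it with the kernel of the Hessian of the IRL loss. The first line of (3) is the potential shaping of Ng et al. (1999), whose relation to trajectory returns is studied by Skalse et al. (2023). To our knowledge, no earlier test of weak or almost-strong identifiability for general stochastic models was polynomial even in $T$. For comparison, computing optimal actions in an unregularized MDP with a binary horizon is EXPTIME-complete (Balaji et al., 2019).

Several of our tools come from other areas. The use of a reference action is standard in dynamic discrete choice (Magnac and Thesmar, 2002). The chain of affine hulls in Lemma 15 is the argument of Karr (1976). Proposition 9 is a gap argument of the kind used for sparse polynomials by Lenstra (1999). Encoding truth assignments by prime cycles is due to Stockmeyer and Meyer (1973), and randomized modular zero testing goes back to Schönhage (1979). Proposition 14 adapts the embedding of linear recurrences in Markov chains used by Akshay et al. (2015).

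## 7. Conclusion

Weak, almost-strong and strong identifiability can all be decided in polynomial time with the horizon written in binary. For rational discount factors below one, the worst-case horizon at which the dimensions of the equivalence classes become periodic is $n^2+O(n)$. We leave open the exact value of this threshold, and whether randomization can be removed from Theorem 13 for all models.

## Appendix A. Proofs

### A.1. Proof of Lemma 5

For $\pi$, condition (1) is Corollary 8 of Shehab et al. (2024). It holds because a policy is optimal for $r$ exactly when

$$\lambda\log\pi_t(a|s)=r(s,a)+\gamma P_{sa}v_{t+1}-v_t(s)$$

at all accessible pairs, for some $v$ with $v_T=0$. System (1) is the homogeneous version of these equations.

For $\tau$, if (1) holds, the return of every feasible trajectory telescopes to $\nu_0(s_0)$. Conversely, suppose the return depends only on $s_0$, and fix a feasible prefix reaching $s$ at time $t$. All its continuations give the same total return. Since $\gamma>0$, they also give the same discounted return from time $t$ on. Call this value $\nu_t(s)$. Splitting off one step gives (1). The return is independent of $s_0$ exactly when $\nu_0$ is constant on $\mathrm{Access}_0$.

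In both cases, if $s\in\mathrm{Access}_t$, every $p\in\mathcal D^\bullet(s,a)$ is supported in $\mathrm{Access}_{t+1}$. Taking $(a,p)=(a_1,L_s)$ and inducting backward gives $\nu_t=G_{T-t}x$ on $\mathrm{Access}_t$. With this choice of $\nu$, the identity $G_{T-t}=I+BG_{T-1-t}$ turns (1) into (2). ■

### A.2. Proof of Proposition 6

For either choice of $B$, let $U=\operatorname{ran}B^n$, $V=\ker B^n$ and $C=(B|_U)^{-1}$. Put $H_t=C+\dots+C^t$, with $H_0=0$. For $0\le t<T$,

$$G_{T-1-t}=G_{T-1}-H_tB^{T-1}\quad\text{on }U.\tag{5}$$

**Lemma 15** *For every state $s$ and $t\in\mathrm{Times}(s)$, the operator $H_t$ is an affine combination of the $H_{t'}$ with $t'\in\mathrm{Times}(s)$ and $t'<N$.*

**Proof** All $H_t$ lie in the algebra $\mathbb R[C]$, which has dimension at most $n$ by the Cayley–Hamilton theorem. The affine map $\theta(H)=C(I+H)$ sends $H_t$ to $H_{t+1}$. Let $\mathcal H_k(s)$ be the affine hull of $\{H_t:t\in\mathrm{Times}(s),\ t\le k\}$. These sets increase with $k$, and

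$$\mathcal H_{k+1}(s)=\operatorname{aff}\Big(\mathcal H_0(s)\cup\bigcup_{u\to s}\theta(\mathcal H_k(u))\Big).$$

So once a step leaves the whole family unchanged, it never changes again.

Give the empty set dimension $-1$. The integer $\sum_s(1+\dim\mathcal H_k(s))$ is at least $1$, is at most $n(n+1)=N$, and increases whenever the family changes. Hence the family is constant from $k=N-1$ on. ■

Now let $t\in\mathrm{Times}(s)$ with $t\le T-1-n$, and write $H_t=\sum c_{t'}H_{t'}$ as in Lemma 15. By (5),

$$G_{T-1-t}=\sum c_{t'}G_{T-1-t'}$$

on $U$. Since $T\ge N+n$, every index of $G$ here is at least $n$. On $V$, all these matrices equal $G_n$, so the identity holds on $V$ too. Equation (2) at time $t$ is therefore an affine combination of the equations for the same $(s,a,p)$ at times $t'<N$. ■

### A.3. Proof of Theorem 7

For $T\ge n$, every state is accessible before time $T$, so (2) determines $r$ from $x$. Put $D_{sa}=L_s-P_{sa}$. Then $x\in X_T$ if and only if, for every $(s,a)$,

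$$D_{sa}G_{T-1-t}\,x\ \text{ is independent of }t\in\mathrm{Times}(s)\cap[0,T-1].\tag{6}$$

Let $Y'$ consist of those $w\in U$ for which $D_{sa}H_tw$ is independent of $t\in\mathrm{Times}(s)$, for every $(s,a)$. By Lemma 15, it suffices to require this for $t<N$. By (5), for $T\ge N$ a vector $u\in U$ lies in $X_T$ exactly when $B^{T-1}u\in Y'$. Applying this at horizons $T$ and $N$ gives

$$X_T\cap U=C^{T-1}Y'=C^{T-N}Y.$$

Let $T\ge N+n$ and $x\in X_T$. Since $I-B$ is invertible on $V$, we can write $x=u+(I-B)y$ with $u\in U$ and $y\in V$. We have $G_k(I-B)y=y-B^ky$, which equals $y$ for $k\ge n$. For $t<N$, the second summand thus contributes a constant to (6). It follows that $B^{T-1}u\in Y'$. Hence $u\in X_T$, and so $(I-B)y\in X_T$. This proves $X_T=(X_T\cap U)\oplus(X_T\cap V)$.

For $y\in V$, the vector $(I-B)y$ satisfies (6) exactly when $D_{sa}B^{T-1-t}y$ is independent of the accessible time $t<T$. This quantity is zero at the first such time, because there $T-1-t\ge n$. So the condition is that it always vanishes, which says $y\in Z_T$.

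Finally, $Z_T$ depends on $T$ only through $\mathrm{Access}_{T-n}$. Since $T-n\ge N\ge(n-1)^2+1$, Lemma 1 gives $Z_{T+q}=Z_T$. ■

### A.4. Proof of Theorem 8

Set $z=\gamma^{T-n}$. For $\phi\in\mathbb R^n$, define

$$\nu_t(s)=\phi(s)-\gamma^{T-t}\phi(\sigma^{T-t}s),\qquad\text{that is,}\quad\nu_t=G_{T-t}(I-B)\phi.\tag{7}$$

Condition (b) has two consequences.

1. For every $t\le T$ and persistent $s\in\mathrm{Access}_t$, $\phi$ is constant on $\mathrm{Succ}^{T-t}(s)$. Indeed, for $t>n$ this set is contained in $\mathrm{Succ}^{T-n}(u)$ for some $u\in\mathrm{Access}_n$.
2. For $t\le n$, $\nu_t=w_t$ on $\mathrm{Access}_t$. Indeed, $\sigma^{n-t}s\in\mathrm{Access}_n$ is persistent, and both $\sigma^{T-t}s$ and $\mathrm{end}(t,s)$ lie in $\mathrm{Succ}^{T-n}(\sigma^{n-t}s)$.

*From potentials to rewards.* Let $\phi$ satisfy (a)–(c). Then (3) is well defined, and we verify (1) with the functions (7). At nonpersistent states it follows from consequence 2. At a persistent $s\in\mathrm{Access}_t$, consequence 1 gives $\phi(\sigma^{T-t}s)=\phi(\sigma^{T-t-1}s')$ for every $s'\in\operatorname{supp}(s,a)$. Therefore

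$$\nu_t(s)-\gamma\nu_{t+1}(s')=\phi(s)-\gamma\phi(s')=r(s,a).$$

Thus $r\in\mathcal K_T^\tau$. Taking $a=a_1$ and $s'=\sigma s$ in (1) gives $r(\cdot,a_1)=(I-B)\phi$. Since $\gamma<1$, the matrix $I-B$ is invertible, so the map is injective.

*From rewards to potentials.* Let $r\in\mathcal K_T^\tau$ and $\phi=(I-B)^{-1}x$. By Lemma 5, the functions (7) satisfy (1). For $s'\in\operatorname{supp}(s,a)$ and $D=L_s-e_{s'}^\top$, equation (2) becomes

$$r(s,a)=\phi(s)-\gamma\phi(s')-\gamma DB^{T-1-t}\phi.\tag{8}$$

Let $s$ be persistent. Choose a simple cycle from which $s$ is reachable, and shortest paths from an initial state to one of its vertices and from that vertex to $s$. This gives $t_0\le2n-2$ and $1\le\ell\le n$ such that $t_0+j\ell\in\mathrm{Times}(s)$ for all $j\ge0$.

Put $k_0=T-1-t_0-n\ell\ge0$ and $f_j=DB^{k_0+j\ell}\phi$. By (8), $f_0=\dots=f_n$. The differences

$$f_{j+1}-f_j=DB^{k_0}(B^\ell)^j(B^\ell-I)\phi$$

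vanish for $j<n$, and hence for all $j$ by the Cayley–Hamilton theorem. Since $\gamma<1$, $f_j\to0$. So every $f_j$ is zero, and $r(s,a)=\phi(s)-\gamma\phi(s')$. This proves (a).

Successors of persistent states are persistent. The return from a persistent $s$ at time $t$ therefore telescopes to $\phi(s)-\gamma^{T-t}\phi(s_T)$. It equals $\nu_t(s)$ for every continuation, which proves (b). Consequence 2 and (1) now give (c) and the second line of (3). So the map is onto.

Finally, $w_0=\nu_0$ on $\mathrm{Access}_0$, so (d) is exactly the additional condition for $\mathcal K_T^\omega$. ■

### A.5. Proof of Proposition 9

Let $\rho$ be the rank of $M_T^\bullet(z)$ over $\mathbb Q(z)$. No value of $z$ gives a larger rank, and the case $\rho=0$ is trivial. Otherwise, choose a nonzero minor $f(z)$ of order $\rho$. Its degree is at most $n$, so it is nonzero at one of $0,\dots,n$. The right side of the claimed identity thus equals $\rho$.

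Each row, viewed as a linear form in $\phi$, is a sum of at most eight terms $\pm\gamma^iz^j\phi(u)$, with $0\le i\le n$ and $j\in\{0,1\}$. By multilinearity, $f$ is a sum of at most $8^n$ terms $\pm\gamma^iz^j$ with $i\le n^2$.

Write $\gamma=\alpha/\beta$ in lowest terms, so that $1\le\alpha<\beta$. Then $\beta^{n^2}f$ is a nonzero integer polynomial whose coefficients have absolute value at most $8^n\beta^{n^2}\le\beta^{n^2+3n}$. If $\gamma^{T-n}$ were a root, its denominator $\beta^{T-n}$ would divide the leading coefficient. This would force $T\le n^2+4n<(n+2)^2$. So the left side also equals $\rho$. ■

### A.6. Proof of Theorem 4, Parts i and ii

For part ii, Theorem 7 handles $d^\pi$. By Lemma 1, the systems defining $M_T^\bullet(z)$ and $M_{T+q}^\bullet(z)$ are identical. Theorem 8 and Proposition 9 then handle $d^\tau$ and $d^\omega$.

For part i, use the following procedure.

**Algorithm 1: Dimensions of the equivalence classes**

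1. If $T<(n+2)^2$, solve the systems of Lemma 5 directly and stop.
2. Compute $\mathrm{Succ}^{T-n}$ by repeated squaring of the Boolean adjacency matrix.
3. Compute $Y$ from (2) at horizon $N$, and set $d^\pi=\dim Y+\dim Z_T$.
4. If $\gamma<1$, set $d^\bullet=n-\max_{z\in\{0,\dots,n\}}\operatorname{rank}M_T^\bullet(z)$ for $\bullet\in\{\tau,\omega\}$.
5. If $\gamma=1$, obtain $d^\tau$ from the system of Proposition 6. Obtain $d^\omega$ by also requiring $G_Tx$ to be constant on $\mathrm{Access}_0$.

Step 2 takes $O(\log T)$ Boolean matrix products. Steps 1, 3 and 4 use only powers of $\gamma$ and $L$ with exponents $O(n^2)$. In step 5, $B$ is the matrix of the map $\sigma$. Hence $B^k$ has entries in $\{0,1\}$ and $G_k$ has integer entries in $[0,k]$. These matrices are computed in $O(\log T)$ steps from $G_{2k}=G_k+B^kG_k$ and $G_{k+1}=I+BG_k$.

Every system therefore has polynomially many entries, each of polynomial bit length. Ranks and kernels of rational matrices can be computed in polynomial time. ■

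### A.7. Proof of Theorem 11

For a state $u$, put $r_u(s,a)=e_u(s)-\gamma P(u|s,a)$. Taking $\nu_t=e_u$ for $t<T$ in (1) shows that

$$u\notin\mathrm{Access}_T\ \Longrightarrow\ r_u\in\mathcal K_T^\pi.\tag{9}$$

Assume $\mathcal K_T^\pi=\operatorname{ran}\mathbf 1$, and suppose $u\notin\mathrm{Access}_T$. Then $n\ge2$ and $r_u$ is constant. It is nonnegative at $u$ and nonpositive elsewhere, so it is zero. Thus $u$ is absorbing and cannot be entered from another state. Being reachable, it is initial, and so it lies in $\mathrm{Access}_T$. This contradiction proves $\mathrm{Access}_T=\mathcal S$.

Now let $r\in\mathcal K_{T+1}^\pi$, with $\nu_0,\dots,\nu_{T+1}$ as in (1). The equations at time $T$ give $r(s,a)=x(s)=\nu_T(s)$ for all $(s,a)$. The reward $r'(s,a)=P_{sa}x$ satisfies (1) at horizon $T$ with $\nu'_t=(\nu_t-x)/\gamma$. Hence $P_{sa}x=c$ for a constant $c$.

It follows that $r$ itself satisfies (1) at horizon $T$, with

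$$\nu''_t=x+c\sum_{j=1}^{T-1-t}\gamma^j\,\mathbf 1\quad(t<T),\qquad\nu''_T=0.$$

So $r$ is constant, and monotonicity follows by induction.

If the model is strongly identifiable at some horizon, it is therefore so at $N+n+jq$ for large $j$. By Theorem 7, it is so at $N+n=n^2+2n$. ■

### A.8. Proof of Theorem 12

*Membership.* By Theorem 4(i), a horizon with polynomially many bits is a checkable witness. It thus suffices to show that all three dimensions have period $n!$ beyond a threshold with polynomially many bits. Theorems 4(ii) and 7 cover everything except $d^\tau$ and $d^\omega$ for $\gamma=1$.

In that case put $p=n!$. For $k\ge n$ we have $B^{k+p}=B^k$, so $G_{k+p}-G_k$ is a fixed integer matrix with entries in $[0,p]$. Write $T=T_0+jp$, with $N+n\le T_0<N+n+p$, and consider the systems in step 5 of Algorithm 1.

The rows with $t\ge T-n$ do not depend on $j$, by Lemma 1. The other rows are affine in $j$, with integer coefficients of polynomial bit length. Every minor is therefore an integer polynomial in $j$ with coefficients of polynomial bit length. A positive integer root of a nonzero integer polynomial divides its lowest nonzero coefficient. So the ranks are constant once $j$ exceeds a bound with polynomially many bits.

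*Construction.* Take a 3-CNF formula and assign the $i$th prime to its $i$th variable. An integer $t\ge0$ encodes the assignment in which a variable is true exactly when its prime divides $t$. Every assignment is encoded by some $t$. Whether $t$ satisfies clause $j$ depends only on $t$ modulo $\ell_j$, the product of the at most three primes in that clause. Each $\ell_j$ is polynomially bounded.

The model has an absorbing state $\bot$ and three kinds of components.

- A *gadget* has four states $g,c,u,v$. From $g$, both actions lead to $u$ and $v$ with probability $1/2$ each. From $c$, action $a_1$ leads to $u$ and action $a_2$ leads to $v$. Both $u$ and $v$ lead to $\bot$.
- The *counter* of clause $j$ has states $(j,i)$, for $i\in\mathbb Z/\ell_j\mathbb Z$, and is attached to one gadget. Some residues are marked. Both actions lead to $(j,i+1)$, except that at a marked residue $a_2$ leads to the state $c$ of the attached gadget.
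- A deterministic binary *tree* of depth $h\ge1$ and polynomial size is rooted at the unique initial state. Its leaves, with repetitions allowed, are all the states $g$, $c$ and $(j,0)$.

There is one initial state, so weak and almost-strong identifiability coincide. Each $g$ is accessible only at time $h$. Each $c$ is accessible at time $h$, and at time $h+1+t$ exactly when $t$ is marked in an attached counter.

*Claim.* The model is weakly identifiable at $T$ if and only if $T\le h+1$ or every gadget has $c\in\mathrm{Access}_{T-1}$.

Let $r\in\mathcal K_T^\pi$, with $\nu$ as in (1). The only random transitions leave the states $g$. If $T\le h$, they do not occur. Otherwise, $\nu$ also solves the $\tau$ version of (1) provided that $\nu_{h+1}(u)=\nu_{h+1}(v)$ in every gadget. This is automatic for $T=h+1$.

Let $T\ge h+2$ and $c\in\mathrm{Access}_{T-1}$. The equations at $(T-1,c)$ give $r(c,a_1)=r(c,a_2)$. Those at $(h,c)$ then give $\nu_{h+1}(u)=\nu_{h+1}(v)$. This proves sufficiency.

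Conversely, let $T\ge h+2$ and $c\notin\mathrm{Access}_{T-1}$ for some gadget. Then $u\notin\mathrm{Access}_T$, so $r_u\in\mathcal K_T^\pi$ by (9). Take two trajectories through $g$ that differ only in visiting $u$ or $v$. Their returns under $r_u$ differ by $\gamma^{h+1}$. So $r_u\notin\mathcal K_T^\tau$, which proves the claim.

*Hardness.* For part i, give each clause its own gadget and mark its satisfying residues. A horizon $T\ge T_1=h+2$ is identifiable exactly when $T-h-2$ satisfies the formula.

For part ii, attach all counters to one gadget and mark the falsifying residues. Every horizon is then identifiable exactly when the formula is unsatisfiable. ■

### A.9. Proof of Theorem 13

Compute rational linear equations defining $R$. If $T$ is bounded by a fixed polynomial in the bit length of the model, add them to the systems of Lemma 5 and solve directly. So assume $T\ge N+n$.

*Trajectory spaces.* If $\gamma=1$, add the equations of $R$ in step 5 of Algorithm 1. If $\gamma<1$, fix one expression in (3) for each $(s,a)$. The condition $r\in R$ then adds rows affine in $z$ to $M_T^\bullet(z)$.

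After clearing denominators, all minors are integer polynomials of degree at most $n$. Their coefficients are bounded by $2^b$, for a computable $b$ polynomial in the bit length of the model. If $T-n\le b$, solve directly. Otherwise, the denominator of $\gamma^{T-n}$ exceeds $2^b$, so this number is not a root of any nonzero minor. The required rank is then the largest rank at $z=0,\dots,n$.

*Policy space.* Add the equations of $R$ to the system of Proposition 6. Let $\Delta$, of polynomial bit length, be a common denominator of $\gamma$, $P$, $B$ and these equations. Multiplying by $\Delta^{T+2}$ gives an integer matrix of polynomial dimensions. The bit lengths of its entries are polynomial in $T$ and in the size of the model.

A fixed nonzero minor of maximal order therefore has at most $2^{b'}$ prime divisors, with $b'$ polynomial in the size of the model and in $\log T$. A random prime with a sufficiently large polynomial number of bits divides neither that minor nor $\Delta$, with high probability. Modulo such a prime, the rank is unchanged, and every $G_k$ can be computed by doubling.

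*Initial states on cycles.* Let $t\in\mathrm{Times}(s)$. Prepending a simple cycle to a walk that reaches $s$ at time $t$ gives $\ell\le n$ with $t+j\ell\in\mathrm{Times}(s)$ for all $j\ge0$. Suppose $k=T-1-t\ge N$, and let $k_0=k\bmod\ell$. The differences

$$G_{k_0+(j+1)\ell}-G_{k_0+j\ell}=B^{k_0}(B^\ell)^jG_\ell$$

are spanned by those with $j<n$. Hence $G_k$ is an affine combination of the $G_{k_0+j\ell}$ with $0\le j\le n$. These indices are below $N$ and correspond to times in $\mathrm{Times}(s)$. So the equations (2) with $t\ge T-N$ imply the rest. Their coefficients have polynomial bit length, and no randomization is needed. ■

### A.10. Proof of Proposition 14

Let $c$ be an integer larger than every absolute row sum of $W$. The states are an initial state $o$, three absorbing states $\bot_0,\bot_+,\bot_-$, and the pairs $(i,\varepsilon)$ with $1\le i\le k$ and $\varepsilon=\pm1$.

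From $(i,\varepsilon)$, both actions lead to $(j,\varepsilon\operatorname{sign}W_{ij})$ with probability $|W_{ij}|/c$, and to $\bot_0$ with the remaining probability. From $o$, action $a_1$ leads to $(1,+1)$ with probability $1/2$, and action $a_2$ leads to $(1,-1)$ with probability $1/2$. Both actions at $o$ lead to each of $\bot_\pm$ with probability $1/4$. Unreachable states are deleted.

The single feature $f$ depends on the action only at $o$:

$$f(\bot_0)=0,\qquad f(\bot_\pm)=\pm1,\qquad f(i,\varepsilon)=\varepsilon\big((I-\gamma W/c)\beta\big)_i,\qquad f(o,a_1)=-f(o,a_2)=-\frac{\gamma\beta_1}{2}.$$

The expected $j$-step return from $(1,\varepsilon)$ is

$$\varepsilon\,e_1^\top\sum_{i<j}(\gamma W/c)^i(I-\gamma W/c)\beta=\varepsilon\big(\beta_1-(\gamma/c)^ju_j\big).$$

The two actions at $o$ therefore have values $\mp\frac\gamma2(\gamma/c)^{T-1}u_{T-1}$. At every other state the actions are identical. By Lemma 5, $f\in\mathcal K_T^\pi$ exactly when $u_{T-1}=0$.

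For $T\ge2$, two trajectories with the same first action that enter $\bot_+$ and $\bot_-$ have different returns, so $f\notin\mathcal K_T^\tau$. Thus $R=\operatorname{ran}f$ meets $\mathcal K_T^\tau$, $\mathcal K_T^\omega$ and $\operatorname{ran}\mathbf 1$ only in zero. Each notion of identifiability therefore holds exactly when $f\notin\mathcal K_T^\pi$, that is, when $u_{T-1}\neq0$. ■
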